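# PERTURBED SEMI-INFINITE OPTIMIZATION WITH ARBITRARY CONTACT SETS: HOW MANY PARAMETERS ARE EXCEPTIONAL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a fixed $C^2$ family of semi-infinite programs with one real parameter, a compact metric index set, and nonempty, locally bounded solution sets. A parameter is called admissible if the solution is unique and satisfies the usual hypotheses of sensitivity analysis: directional qualification with a multiplier, strong quadratic growth of the cost, Lipschitz dependence of the constraint gradients on the index, and quadratic growth of the constraint away from the contact set. With no assumption on the shape of the contact set we prove that (i) at all but countably many admissible parameters the linearized problem has a solution and optimal solutions are Lipschitz stable to the right, and (ii) at almost every admissible parameter the parabolic upper estimate of Bonnans and Cominetti is the exact second-order term of the value function, and approximate solutions have a first-order expansion.

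Both bounds on the exceptional set are optimal. So is the quadratic growth of the constraint: for every slower rate we construct a problem with one contact point and constant value whose parabolic estimate is $+\infty$ at every parameter.

**Key words.** sensitivity analysis, value function, semi-infinite programming, contact set, second-order tangent set, exceptional set

**AMS subject classifications.** 26A24, 49J52, 49K40, 90C31, 90C34

## 1. Introduction.

We study the value $v(u)$ and the solutions of

$$(P_u)\qquad \min_x\{f(x,u): G(x,u)_\omega\ge 0,\ \forall\omega\in\Omega\}$$

as $u$ runs through an open interval $I$. Here $\Omega$ is a compact metric space, and $f:\mathbb R^n\times\mathbb R\to\mathbb R$ and $G:\mathbb R^n\times\mathbb R\to C(\Omega)$ are of class $C^2$.

When $\Omega$ is infinite, second-order formulas contain a curvature term produced by the nearly active constraints [8], [13]. By following parabolic paths, Bonnans and Cominetti [3] obtained an upper estimate of $v$ that includes this term. They proved it exact at a given parameter under some standard hypotheses, recalled in §2, and three additional ones:

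- (E1) the linearized problem has a solution;
- (E2) for each such solution, the second-order difference quotients of the linearized constraint epiconverge;
- (E3) the contact set is finite, or $\Omega$ is an interval and the contact set is a finite union of intervals.

They point out that they know no general criterion for (E1) and that (E3) looks too restrictive. All three hypotheses concern a single value of $u$. We ask *for how many values of $u$ in a given family they are really needed*.

The answer is as follows. Suppose that the solution sets are nonempty and locally bounded, and consider the parameters at which the standard hypotheses hold. Outside a countable set of them, (E1) is automatic, and the lower estimate of [3] bounds the upper second derivative of $v$ without (E3). Outside a null set, the parabolic estimate is exact with none of (E1)–(E3) assumed. The decisive standard hypothesis is Shapiro's condition [20] that the constraint grow quadratically away from the contact set. Under any slower growth the parabolic estimate can be infinite at every parameter, even with $v\equiv0$ and a $C^1$ solution.

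Later pointwise theories replace (E3) by second-order regularity [4], [5], which is checked for $C_+(\Omega)$ under smoothness assumptions on the index set and the contact set. Parabolic regularity [16] takes the exactness of parabolic paths as its definition. Results on whole families are known for generic smooth data [12], for generic perturbations of semialgebraic problems [9], and for semidefinite programs [2]. For a fixed family, Milgrom and Segal [15] give a first-order envelope formula valid almost everywhere. Ross and Witt Nyström [18] use Alexandrov's theorem to show that the minimizer is differentiable almost everywhere under a uniform convexity assumption. Their argument does not identify $v''$ with the parabolic estimate, and our example with an everywhere infinite estimate satisfies their assumption. We have not found our question treated in the literature.

We neither perturb the data nor reduce the problem to finitely many constraints. Instead we compare the problems $(P_u)$ with each other. If the constraint grows quadratically, with the same constants, at two nearby solutions, then every contact point of one is a contact point of the other up to second order. This forces the solutions to follow a parabola in all the directions that the active constraints can detect.

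Section 2 fixes the hypotheses. Section 3 proves the persistence of contact points and deduces (E1). Section 4 gives second-order estimates outside a countable set, and §5 closes the gap between them almost everywhere. Section 6 contains the counterexamples, and §7 assembles the main theorem.

## 2. Admissible parameters.

Let $F(u)$ and $S(u)$ be the feasible set and the solution set of $(P_u)$. For any other problem $(P)$ we write $v(P)$ and $S(P)$ for its value and solution set. Throughout we assume

$$(H)\qquad S(u)\ne\emptyset\ \text{ for all } u\in I,\ \text{ and } S \text{ is locally bounded on } I.$$

We put $y=(x,u)$ and $\mathcal L(y,\lambda):=f(y)+\int_\Omega G(y)\,d\lambda$. Primes without subscript denote derivatives in $y$. When $S(u)=\{x_u\}$ we set

$$y_u:=(x_u,u),\qquad Z_u:=\{\omega\in\Omega: G(y_u)_\omega=0\}.$$

The multiplier set $\Lambda_u$ consists of the nonpositive measures $\lambda$ supported in $Z_u$ with $\mathcal L'_x(y_u,\lambda)=0$. The linearized problem and its dual are

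$$(L_u)\qquad \min_d\{f'(y_u)(d,1): G'(y_u)(d,1)\ge0\text{ on }Z_u\},$$

$$(D_u)\qquad \max_{\lambda\in\Lambda_u}\ \mathcal L'(y_u,\lambda)(0,1).$$

DEFINITION 2.1. *A parameter $u\in I$ is admissible if $S(u)=\{x_u\}$ and the following conditions hold.*

(DCQ) *$\Lambda_u\neq\emptyset$, and $G'(y_u)(\hat d,1)>0$ on $Z_u$ for some $\hat d\in\mathbb R^n$.*

(QGC) *$Z_u\ne\emptyset$, the map $\omega\mapsto G'(y_u)_\omega$ is Lipschitz, and $G(y_u)_\omega\ge c\operatorname{dist}(\omega,Z_u)^2$ on $\Omega$ for some $c>0$.*

(SQG) *There are $\alpha,\beta,\delta>0$ such that*

$$f(x,u+t)\ge v(u)+t\,v(L_u)+\alpha|x-x_u|^2-\beta t^2$$

*whenever $0\le t\le\delta$, $x\in F(u+t)$, and $|x-x_u|\le\delta$.*

*Remark.* To make $Z_u$ nonempty one may add a variable $x_0$, the term $x_0$ to the cost, and the constraint $x_0\ge0$ indexed by a new isolated point. When $Z_u\ne\emptyset$, condition (QGC) holds automatically for semidefinite constraints $\omega^TA(y)\omega\ge0$, $|\omega|=1$, by the spectral theorem. It also holds whenever $\Omega$ is a polytope and $G(y)_\omega$ is quadratic in $\omega$, by the error bound of order $1/2$ in [14].

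We use two first-order facts. First, by [3, Lemma 2.2 and Proposition 2.3], (DCQ) implies that $S(D_u)\neq\emptyset$, that $v(L_u)=v(D_u)$ is finite, and that

$$v(u+t)\le v(u)+t\,v(L_u)+o(t)\qquad(t\downarrow0).\tag{1}$$

Second, if $S(u)=\{x_u\}$, then

$$s_k\to u,\quad \limsup v(s_k)\le v(u),\quad x^k\in S(s_k)\quad\Longrightarrow\quad x^k\to x_u.\tag{2}$$

Indeed, $(x^k)$ is bounded by (H), and its cluster points solve $(P_u)$.

Condition (SQG) is weaker than the second-order condition used in [3]:

(SOC) For each $d\ne0$ with $f'_x(y_u)d\le0$ and $G'_x(y_u)d\ge0$ on $Z_u$, there is $\lambda\in S(D_u)$ with $\mathcal L''_{xx}(y_u,\lambda)dd>0$.

This implication is stated in [3]. We include its proof.

LEMMA 2.2. *If $S(u)=\{x_u\}$, then (DCQ) and (SOC) imply (SQG).*

*Proof.* Otherwise there are nonzero $h_k=(w_k,t_k)\to0$ with $G(y_u+h_k)\ge0$ and

$$f(y_u+h_k)<v(u)+t_kv(L_u)+|w_k|^2/k-kt_k^2.$$

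For $\lambda\in S(D_u)$ we have $\mathcal L(y_u+h_k,\lambda)\le f(y_u+h_k)$, so

$$\tfrac12\mathcal L''(y_u,\lambda)h_kh_k+o(|h_k|^2)<|w_k|^2/k-kt_k^2.$$

Hence $t_k=o(|h_k|)$, and along a subsequence $h_k/|h_k|\to(d,0)$ with $|d|=1$. First-order expansions give $f'_x(y_u)d\le0$ and $G'_x(y_u)d\ge0$ on $Z_u$. The last display gives $\mathcal L''_{xx}(y_u,\lambda)dd\le0$ for all $\lambda\in S(D_u)$, contrary to (SOC). □

We now recall the parabolic estimate. For fixed $u$ and $d,z\in\mathbb R^n$, let

$$p(t):=y_u+t(d,1)+\tfrac{t^2}{2}(z,0),\qquad \Xi(d,t):=\frac{G(y_u)+tG'(y_u)(d,1)}{t^2/2}.$$

Let $\Psi_f(z,d):=f'_x(y_u)z+f''(y_u)(d,1)(d,1)$, and define $\Psi_G(z,d)\in C(\Omega)$ in the same way. Then

$$\begin{aligned}f(p(t))&=v(u)+tf'(y_u)(d,1)+\tfrac{t^2}2\Psi_f(z,d)+o(t^2),\\ G(p(t))&=\tfrac{t^2}2\,[\Xi(d,t)+\Psi_G(z,d)]+o(t^2).\end{aligned}\tag{3}$$

Here and below, remainders are uniform in $\omega$. The lower and upper epilimits of $\Xi(d,t)$ are

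$$\tau_d(\omega):=\liminf_{t\downarrow0,\ \omega'\to\omega}\Xi(d,t)_{\omega'},\qquad \bar\tau_d(\omega):=\sup_V\ \limsup_{t\downarrow0}\ \inf_V\Xi(d,t),$$

where $V$ ranges over the neighborhoods of $\omega$. We have $\tau_d\le\bar\tau_d$, and both equal $+\infty$ off $Z_u$. Epiconvergence means $\tau_d=\bar\tau_d$. By (3) and the compactness of $\Omega$,

$$\Psi_G(z,d)+\tau_d\ge0\ \text{ on }\Omega\quad\Longleftrightarrow\quad G(p(t))\ge-o(t^2)\ \text{ as }t\downarrow0.\tag{4}$$

The *parabolic estimate* is the value of

$$(Q_u)\qquad \min_{d\in S(L_u)}\ \inf_z\{\Psi_f(z,d):\Psi_G(z,d)+\tau_d\ge0\},$$

and $S(Q_u)$ is the set of optimal $d$. Replacing $\tau_d$ by $\bar\tau_d$ defines a problem $(\bar Q_u)$. By weak duality, $v(\bar Q_u)$ is at least the lower estimate of [3, Proposition 5.2], namely

$$\inf_{d\in S(L_u)}\ \sup_{\lambda\in S(D_u)}\Big\{\mathcal L''(y_u,\lambda)(d,1)(d,1)+\int_\Omega\bar\tau_d\,d\lambda\Big\}.$$

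We write $v''_+(u)$ and $v''_-(u)$ for the upper and lower limits of $2[v(u+t)-v(u)-t\,v(L_u)]/t^2$ as $t\downarrow0$.

Small violations of the constraint can be repaired under the ordinary qualification condition

$$(CQ)\qquad \exists\,\tilde d\in\mathbb R^n:\ G'_x(y_u)\tilde d>0\ \text{ on }Z_u,$$

which implies (DCQ) by [3, Lemma 2.1].

LEMMA 2.3. *Under (CQ) there is $\tilde d$ such that $x+\varepsilon\tilde d\in F(s)$ whenever $\varepsilon\ge0$, $G(x,s)\ge-\varepsilon$, and $(x,s,\varepsilon)$ is close enough to $(x_u,u,0)$.*

*Proof.* Scale $\tilde d$ so that $G'_x(y_u)\tilde d>2$ on an open neighborhood $V$ of $Z_u$. For $y$ near $y_u$ we have $G'_x(y)\tilde d\ge1$ on $V$ and $G(y)>0$ on $\Omega\setminus V$. The mean value theorem gives the claim. □

## 3. Persistence of the contact set.

No uniformity in $u$ was assumed in Definition 2.1. We obtain it by splitting the admissible set. For an integer $m\ge1$, let $U_m$ be the set of admissible $u$ such that

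- $|y_u|\le m$ and some $\lambda\in\Lambda_u$ has norm at most $m$;
- (QGC) holds with Lipschitz constant $m$ and $c=1/m$;
- (SQG) holds with $\alpha=\delta=1/m$ and $\beta=m$.

Every admissible parameter lies in some $U_m$. Let $U_m^*$ be the set of those $u\in U_m$ that are limits of strictly decreasing sequences in $U_m$. Each point of $U_m\setminus U_m^*$ is the left endpoint of an open interval that misses $U_m$, and these intervals are disjoint. Hence $U_m\setminus U_m^*$ is countable.

We denote the Hausdorff distance by $\operatorname{haus}$.

LEMMA 3.1. *For each $m$ there is a constant $K$ with the following properties. For $u\in U_m$ and $|h|\le2m$,*

$$G(y_u+h)\ge\min_{Z_u}G(y_u+h)+\tfrac12G(y_u)-K|h|^2\quad\text{on }\Omega.\tag{5}$$

*For $u,s\in U_m$,*

$$0\le G(y_s)\le K|y_s-y_u|^2\ \text{ on }Z_u,\qquad \operatorname{haus}(Z_s,Z_u)\le K|y_s-y_u|.\tag{6}$$

*Proof.* Let $M$ bound $\|G''\|$ on the ball of radius $3m$. Given $\omega$, let $\omega'$ be a nearest point of $Z_u$, at distance $\rho$. Taylor's formula gives

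$$G(y_u+h)_\omega-G(y_u+h)_{\omega'}\ge G(y_u)_\omega-m\rho|h|-M|h|^2.$$

Moreover $m\rho|h|\le\rho^2/(2m)+m^3|h|^2/2$ and $\rho^2/m\le G(y_u)_\omega$. This proves (5).

Apply (5) at $s$ with $h=y_u-y_s$, and evaluate at $\omega\in Z_u$. The left side vanishes and the minimum is nonnegative, so $G(y_s)_\omega\le2K|h|^2$. By (QGC) at $s$, we get $\operatorname{dist}(\omega,Z_s)^2\le2mK|h|^2$. Exchanging $u$ and $s$ and enlarging $K$ yields (6). □

PROPOSITION 3.2. *Let $u\in U_m^*$. Then there is $d\in\mathbb R^n$ with*

$$G'(y_u)(d,1)=0\quad\text{on }Z_u,\tag{7}$$

*and every such $d$ belongs to $S(L_u)$. Moreover (CQ) holds, $S(D_u)=\Lambda_u$, and $v(Q_u)<+\infty$. As $t\downarrow0$,*

$$v(u+t)=v(u)+t\,v(L_u)+O(t^2),\qquad \sup_{x\in S(u+t)}|x-x_u|=O(t).$$

*Proof.* Take $s_k=u+t_k\in U_m$ with $t_k\downarrow0$. By (1) and (2), $x_{s_k}\to x_u$. Comparing (1) with (SQG) gives $|y_{s_k}-y_u|^2=o(t_k)$. By (6) and Taylor's formula,

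$$G'(y_u)(y_{s_k}-y_u)=o(t_k)\quad\text{on }Z_u.$$

Dividing by $t_k$, we see that the restriction of $-G'(y_u)(0,1)$ to $Z_u$ lies in the closure of

$$Y_u:=\{G'_x(y_u)z|_{Z_u}:z\in\mathbb R^n\}\subset C(Z_u).$$

This subspace is finite dimensional, hence closed. Thus (7) has a solution.

Let $d$ satisfy (7). Then $\hat d-d$ verifies (CQ). For every $\lambda\in\Lambda_u$,

$$\mathcal L'(y_u,\lambda)(0,1)=\mathcal L'(y_u,\lambda)(d,1)=f'(y_u)(d,1).$$

By weak duality, $d\in S(L_u)$ and $\lambda\in S(D_u)$.

Finally, (5) and (7) give $G(y_u+t(d,1))\ge-Ct^2$ for some $C>0$. By Lemma 2.3, the parabola with $z=2C\tilde d$ is feasible for small $t$. Hence $v(Q_u)<+\infty$ by (4), and $v(u+t)\le v(u)+t\,v(L_u)+O(t^2)$. The remaining estimates follow from (2) and (SQG). □

## 4. Second-order estimates.

The solutions need not have a second-order expansion. The next lemma shows that it is enough to have one for the active constraints, evaluated along the solutions.

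LEMMA 4.1. *Let $u\in U_m$, and let $T\subset\mathbb R\setminus\{0\}$ accumulate at $0$ and satisfy $u+T\subset U_m$. Suppose that, as $t\to0$ in $T$,*

- *$(x_{u+t}-x_u)/t\to d$;*
- *$G(y_{u+t})_\omega/t^2$ has a finite limit for each $\omega$ in a dense subset of $Z_u$.*

*Then $d$ satisfies (7), and there is $z\in\mathbb R^n$ such that, as $t\to0$ in $T$,*

$$G(p(t))=o(t^2)\quad\text{on }Z_{u+t},\tag{8}$$

$$G(p(t))\ge-o(t^2)\quad\text{on }\Omega,\tag{9}$$

$$f(p(t))=v(u+t)+o(t^2).\tag{10}$$

*Proof.* By (6), $G(y_{u+t})=O(t^2)$ on $Z_u$, which gives (7). Write $x_{u+t}=x_u+td+\frac{t^2}2z_t$, so that $tz_t\to0$. Then

$$2G(y_{u+t})/t^2=\Psi_G(z_t,d)+o(1)\quad\text{on }Z_u.$$

Hence the elements $G'_x(y_u)z_t|_{Z_u}$ of $Y_u$ converge pointwise on a dense subset of $Z_u$. The evaluations at these points span the dual of the finite-dimensional space $Y_u$. So the convergence takes place in $Y_u$, and the limit is $G'_x(y_u)z|_{Z_u}$ for some $z$.

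Put $e_t:=p(t)-y_{u+t}=\frac{t^2}2(z-z_t,0)$. We have shown that

$$e_t=o(t),\qquad G'(y_u)e_t=o(t^2)\ \text{ on }Z_u.$$

For $\omega\in Z_{u+t}$, use (6) to choose $\omega'\in Z_u$ at distance $O(t)$. Then $G'(y_{u+t})_\omega-G'(y_u)_{\omega'}=O(t)$, and

$$G(p(t))_\omega=G'(y_{u+t})_\omega e_t+O(|e_t|^2)=G'(y_u)_{\omega'}e_t+o(t^2)=o(t^2).$$

This is (8). Inequality (5) at $u+t$, with $h=e_t$, turns (8) into (9). For any $\lambda\in\Lambda_u$,

$$f(p(t))-v(u+t)=f'(y_u)e_t+o(t^2)=-\int_{Z_u}G'(y_u)e_t\,d\lambda+o(t^2),$$

because the last component of $e_t$ is zero. This proves (10). □

PROPOSITION 4.2. *If $u\in U_m^*$, then $v(\bar Q_u)\le v''_+(u)\le v(Q_u)$.*

*Proof.* Since (CQ) holds, the upper bound follows from (3), (4), and Lemma 2.3, as in [3].

For the lower bound take $t_k\downarrow0$ with $u+t_k\in U_m$. By Proposition 3.2 the quotients $(x_{u+t_k}-x_u)/t_k$ are bounded. By (6), so are the functions $G(y_{u+t_k})/t_k^2$ on $Z_u$. After a diagonal extraction over a countable dense subset of $Z_u$, Lemma 4.1 applies with $T=\{t_k\}$. It gives $d\in S(L_u)$ and $z$.

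By (3) and (9), $\Xi(d,t_k)+\Psi_G(z,d)\ge-o(1)$. As $\Psi_G(z,d)$ is continuous, this implies $\bar\tau_d+\Psi_G(z,d)\ge0$. Then (10) gives $v''_+(u)\ge\Psi_f(z,d)\ge v(\bar Q_u)$. □

## 5. Curvature along the path of solutions.

We now show that, for almost every $u\in U_m^*$, Lemma 4.1 applies to a set $T$ with negligible gaps.

For integers $i$ and $j\ge1$, let $E$ be the set of $u\in U_m^*\cap[i/j,(i+1)/j]$ such that $|x-x_u|\le jt$ whenever $0\le t\le1/j$, $u+t\in I$, and $x\in S(u+t)$. By Proposition 3.2, these countably many sets cover $U_m^*$. Fix a nonempty one. The map $s\mapsto y_s$ is Lipschitz on $E$, so (6) provides $\ell$ such that

$$0\le G(y_s)\le\ell(s-r)^2\ \text{ on }Z_r,\qquad\operatorname{haus}(Z_s,Z_r)\le\ell|s-r|\qquad(r,s\in E).\tag{11}$$

We first follow individual contact points. The construction is the classical one for Lipschitz multifunctions of a real variable; cf. [11].

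LEMMA 5.1. *There are $\ell$-Lipschitz maps $\xi_k:E\to\Omega$, $k\ge1$, such that $\{\xi_k(s):k\ge1\}$ is a dense subset of $Z_s$ for every $s\in E$.*

*Proof.* Fix $u\in E$ and $\omega\in Z_u$, and let $A\subset E$ be a finite set containing $u$. Start from $\xi(u)=\omega$ and run through $A$ to the right and to the left of $u$, choosing each time a nearest point of the next contact set. By (11), the resulting selection is $\ell$-Lipschitz on $A$. Compactness of $\prod_{s\in E}Z_s$ then gives an $\ell$-Lipschitz selection on all of $E$ with $\xi(u)=\omega$.

By the Arzelà–Ascoli theorem, the set of all $\ell$-Lipschitz selections is separable for the uniform distance. Any dense sequence in it has the required property. □

Define $a_k(s):=G'(y_s)_{\xi_k(s)}\in\mathbb R^{n+1}$, a Lipschitz function on $E$. Since $G(y_r)_{\xi_k(r)}=0$, Taylor's formula and (11) give

$$|a_k(r)\cdot(y_s-y_r)|\le C(s-r)^2\qquad(r,s\in E).\tag{12}$$

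Call $u\in E$ a *good point* if $\operatorname{dist}(u+t,E)=o(t)$ and if $s\mapsto x_s$ and all the $a_k$ are differentiable at $u$ relative to $E$. Almost every point of $E$ is good. Indeed, these functions have Lipschitz extensions to $\mathbb R$, which are differentiable almost everywhere. The same is true of $\operatorname{dist}(\cdot,E)$, whose derivative at a point of $E$ can only be zero. No measurability of $E$ is needed.

At a good point we denote by $d$ the relative derivative of $s\mapsto x_s$. The next lemma turns the bound (12) into an expansion. It is a form of the differentiability of Lipschitz curves in the Heisenberg group [17], and it has a short direct proof.

LEMMA 5.2. *If $u$ is a good point, then for every $k$, as $t\to0$ with $u+t\in E$,*

$$a_k(u)\cdot(y_{u+t}-y_u)=-\tfrac{t^2}2\,a_k'(u)\cdot(d,1)+o(t^2).$$

*Proof.* Write $a=a_k$ and fix an integer $N\ge1$. Choose $r_0=u,r_1,\dots,r_N=u+t$ in $E$ with $r_i=u+it/N+o(t)$, and put $\Delta_i:=y_{r_{i+1}}-y_{r_i}$. Then

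$$a(u)\cdot(y_{u+t}-y_u)=\sum_{i=0}^{N-1}a(r_i)\cdot\Delta_i-\sum_{i=0}^{N-1}(a(r_i)-a(u))\cdot\Delta_i.$$

By (12), the first sum has absolute value at most $Ct^2/N+o(t^2)$. Also

$$a(r_i)-a(u)=\frac{it}Na'(u)+o(t),\qquad\Delta_i=\frac tN(d,1)+o(t).$$

So the second sum equals $\frac{N-1}{2N}\,t^2\,a'(u)\cdot(d,1)+o(t^2)$. Divide by $t^2$, let $t\to0$, and then let $N\to\infty$. □

PROPOSITION 5.3. *Let $u$ be a good point. Then $d$ satisfies (7), and there is $z\in\mathbb R^n$ with the following properties as $t\to0$ in $\mathbb R$. First,*

$$G(p(t))\ge-o(t^2)\quad\text{on }\Omega.\tag{13}$$

*Second, uniformly for $x\in F(u+t)$ with $|x-x_u|\le1/(2m)$,*

$$f(x,u+t)\ge f(p(t))+\frac1{2m}|x-x_u-td|^2-o(t^2).\tag{14}$$

*Moreover,*

$$\tau_d=\bar\tau_d=-\Psi_G(z,d)\quad\text{on }Z_u.\tag{15}$$

*Proof.* Let $T:=(E-u)\setminus\{0\}$. By Lemma 5.2 and Taylor's formula, as $t\to0$ in $T$,

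$$2G(y_{u+t})_{\xi_k(u)}/t^2\ \to\ G''(y_u)_{\xi_k(u)}(d,1)(d,1)-a_k'(u)\cdot(d,1).\tag{16}$$

Thus Lemma 4.1 applies. It gives (7) and a vector $z$ satisfying (8)–(10) on $T$.

For small $t\ne0$ choose $t_-\le t\le t_+$ in $T$ with $t_\pm-t=o(t)$. This is possible because $\operatorname{dist}(u+t,E)=o(t)$. Put $s:=u+t_-$.

*Proof of (13).* The map $G\circ p$ is of class $C^2$. On $[t_-,t_+]$ it differs from its affine interpolant by $O((t_+-t_-)^2)=o(t^2)$. Apply (9) at both endpoints.

*Proof of (14).* Take $\lambda_s\in\Lambda_s$ of norm at most $m$. Since $s\in U_m^*$, we have $\lambda_s\in S(D_s)$. By (7) and (11), $G'(y_s)(d,1)=O(t)$ on $Z_s$. Therefore

$$v(L_s)=\mathcal L'(y_s,\lambda_s)(d,1)=f'(y_u)(d,1)+O(t).$$

The derivative of $f\circ p$ on $[t_-,t]$ is also $f'(y_u)(d,1)+O(t)$. Together with (10) at $t_-$, this yields

$$v(s)+(t-t_-)\,v(L_s)=f(p(t))+o(t^2).$$

For small $t$, the points $x$ in the statement satisfy $|x-x_s|\le1/m$. So (SQG) at $s$ gives

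$$f(x,u+t)\ge f(p(t))+\tfrac1m|x-x_s|^2-o(t^2).$$

Since $x_s=x_u+td+o(t)$, we have $|x-x_s|^2\ge\frac12|x-x_u-td|^2-o(t^2)$, and (14) follows.

*Proof of (15).* By (4) and (13), $\tau_d\ge-\Psi_G(z,d)$. Given $\omega\in Z_u$ and small $t>0$, choose $\omega_t\in Z_s$ at distance $O(t)$ from $\omega$. By (8), $G(p(t_-))_{\omega_t}=o(t^2)$. The derivative of $G(p(\cdot))_{\omega_t}$ on $[t_-,t]$ is $G'(y_u)_\omega(d,1)+O(t)=O(t)$. Hence $G(p(t))_{\omega_t}=o(t^2)$. By (3),

$$\Xi(d,t)_{\omega_t}\to-\Psi_G(z,d)_\omega\qquad(t\downarrow0).$$

This shows that $\bar\tau_d(\omega)\le-\Psi_G(z,d)_\omega$. □

*Remark.* By the proof of Lemma 4.1, the limit in (16) is $\Psi_G(z,d)_{\xi_k(u)}$. Hence

$$\tau_d(\xi_k(u))=\frac{\mathrm d}{\mathrm ds}\Big|_{s=u}G'(y_u)_{\xi_k(s)}(d,1),$$

the derivative being relative to $E$. So the curvature is the rate at which the linearized constraint changes along a moving contact point. This makes sense although $\Omega$ has no differentiable structure.

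## 6. Counterexamples.

In each example below, (H) holds and (CQ) is verified by the first coordinate vector. The first two show that the exceptional sets cannot be made smaller.

PROPOSITION 6.1. *For every countable set $A\subset\mathbb R$ there is a problem with $n=2$ and $I=\mathbb R$ such that each $u\in A$ is admissible and $S(L_u)=\emptyset$.*

*Proof.* We may assume that $A=\{u_1,u_2,\dots\}$ is infinite, with distinct $u_k$. Choose $\varepsilon_j>0$ with $\varepsilon_j\le2^{-j}$ and $\varepsilon_j\le2^{-j}|u_j-u_k|$ for all $k<j$. Then $\sum_{j\ne k}\varepsilon_j/|u_j-u_k|<\infty$ for each $k$.

For $b\in[-1,1]^{\mathbb N}$ put $w_k:=(b_k,u_k)$, and consider the equations

$$b_k=\varepsilon_k-\sum_{j\ne k}\varepsilon_j\frac{b_k-b_j}{|w_k-w_j|}\qquad(k\ge1).\tag{17}$$

The right side defines a continuous self-map of the Hilbert cube, so (17) has a solution by Schauder's theorem.

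Let $\Omega$ be the countable product of unit circles, with distance $\sum_j\varepsilon_j|\omega_j-\omega_j'|$, and let

$$f=x_1+\tfrac12x_2^2,\qquad G(x,u)_\omega=x_1-\sum_j\varepsilon_j\,\omega_j\cdot\big((x_2,u)-w_j\big).$$

Problem $(P_u)$ amounts to minimizing the strongly convex function

$$x_2\mapsto\tfrac12x_2^2+\sum_j\varepsilon_j|(x_2,u)-w_j|.$$

For $u=u_k$, its subdifferential at $b_k$ is $[0,2\varepsilon_k]$ by (17). So $b_k$ is the minimizer.

With $\nu_j:=(w_k-w_j)/|w_k-w_j|$ we have

$$G(y_u)_\omega=\tfrac12\sum_{j\ne k}\varepsilon_j|w_k-w_j|\,|\omega_j-\nu_j|^2.$$

Hence $Z_u=\{\omega:\omega_j=\nu_j\text{ for }j\ne k\}$, and the Cauchy–Schwarz inequality gives (QGC). Condition (SOC) holds because $\mathcal L''_{xx}dd=d_2^2$, and a direction as in (SOC) cannot have $d_2=0$.

By (17), problem $(L_u)$ reduces, up to a constant, to minimizing $\varepsilon_k\big(d_2+\sqrt{1+d_2^2}\big)$. This infimum is not attained. □

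The next example uses a classical way of destroying density on a null set; cf. [10].

PROPOSITION 6.2. *For every null set $N\subset I=(0,1)$ there is a problem with $n=1$ and $\Omega=[0,1]$ such that all $u\in I$ are admissible and $v''_-(u)<v''_+(u)$ for all $u\in N$.*

*Proof.* We build open sets $I=O_0\supset O_1\supset\cdots\supset N$. In each component $(a,b)$ of $O_k$, cover $N\cap(a,b)$ by an open subset of measure at most $2^{-k-1}$ for the measure $\mathrm ds/(b-s)$. Let $O_{k+1}$ be the union of these subsets. Then

$$|O_{k+1}\cap(r,b)|\le2^{-k-1}(b-r)\qquad(a\le r<b).\tag{18}$$

Let $w$ have a Lipschitz derivative, with $w''=2$ almost everywhere on $\bigcup_k(O_{2k}\setminus O_{2k+1})$ and $w''=1$ almost everywhere else. Take

$$f=x,\qquad G(x,u)_\omega=x-w(\omega)-w'(\omega)(u-\omega).$$

Then $v=w$, $Z_u=\{u\}$, and $G(y_u)_\omega\ge\frac12(\omega-u)^2$. Condition (SOC) is vacuous. So every $u\in I$ is admissible.

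For $u\in N$, let $u+t_k$ be the right endpoint of the component of $O_k$ containing $u$. By (18), $t_k\to0$, and

$$2t_k^{-2}\int_0^{t_k}(t_k-s)\,w''(u+s)\,\mathrm ds$$

tends to $2$ along even $k$ and to $1$ along odd $k$. □

We turn to the sharpness of (QGC).

PROPOSITION 6.3. *Let $\varphi:[0,1]\to\mathbb R_+$ satisfy $\varphi(\rho)\le\rho^2/4$ and $\varphi(\rho)=o(\rho^2)$ as $\rho\downarrow0$. There is a problem with $n=3$, $I=(0,1)$, and $\Omega$ a solid cylinder, in which $f$ is linear and $G$ is quadratic in $(x,u)$, concave in $x$, and has coefficients Lipschitz in $\omega$, such that:*

(a) *$v\equiv0$, and the solution $x_u$ is unique and of class $C^1$ in $u$;*

(b) *for every $u\in I$, (CQ) and (SOC) hold, $S(L_u)\ne\emptyset$, $Z_u$ is a single point, and $G(y_u)_\omega\ge\varphi(\operatorname{dist}(\omega,Z_u))$;*

(c) *$v(Q_u)=+\infty$ for every $u\in I$.*

*Proof.* Let $\eta:(0,2]\to(0,1/4]$ be nondecreasing, tend to $0$ at $0$, and majorize $\varphi(\rho)/\rho^2$. Replacing $\varphi(\rho)$ by the larger function $\rho\int_\rho^{2\rho}\eta$, we may assume that $\varphi$ is Lipschitz and positive on $(0,1]$.

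*The path.* Put $\delta_k:=100^{-k}$ and $N_0:=1$. For $k\ge1$ choose first $\rho_k>0$ and then $N_k$ so that

$$N_{k-1}\rho_k\le\delta_k,\qquad\varphi(\rho_k)\le\delta_k\rho_k^2,\qquad N_k\rho_k\ge1/\delta_k.\tag{19}$$

Then $N_k$ increases and $\rho_k\to0$. Identify $\mathbb C$ with $\mathbb R^2$, with real scalar product $\langle\cdot,\cdot\rangle$, and let

$$\gamma(u):=\sum_{k\ge1}\frac{4^{-k}e^{iN_ku}}{iN_k},\qquad b(r,\rho):=\frac{\gamma(r+\rho)-\gamma(r)}\rho,\qquad b(r,0):=0.$$

The curve $\gamma$ is of class $C^1$ and $|\gamma'|\le1/3$. Define

$$W(\rho):=\varphi(\rho)+\max_{u,r\in[0,1]}\Big\{\rho\,|\gamma(u)-\gamma(r)-(u-r)b(r,\rho)|-\tfrac14(u-r)^2\Big\}.$$

This function is Lipschitz, $W\ge\varphi$, and $W(0)=0$.

*The problem.* Let $\Omega:=\{(r,\sigma)\in[0,1]\times\mathbb C:|\sigma|\le1\}$, with distance $\max(|r-r'|,|\sigma-\sigma'|)$. For $x=(x_1,\zeta)\in\mathbb R\times\mathbb C$ take $f=x_1$ and

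$$\begin{aligned}G(x,u)_{(r,\sigma)}:={}&x_1-\tfrac12|\zeta-\gamma(r)|^2+(u-r)^2\\&+\big\langle\sigma,\ \zeta-\gamma(r)-(u-r)b(r,|\sigma|)\big\rangle+W(|\sigma|).\end{aligned}$$

The function

$$\langle\sigma,b(r,|\sigma|)\rangle=\big\langle\sigma/|\sigma|,\ \gamma(r+|\sigma|)-\gamma(r)\big\rangle$$

is continuous on $\Omega$ and has bounded gradient for $\sigma\ne0$. So all coefficients of $G$ are Lipschitz.

At $x=(0,\gamma(u))$, the definition of $W$ gives

$$G(x,u)_{(r,\sigma)}\ge\big(1-\tfrac1{18}-\tfrac14\big)(u-r)^2+\varphi(|\sigma|)\ge\varphi(|u-r|)+\varphi(|\sigma|).$$

The constraint with index $(u,0)$ reads $x_1\ge\frac12|\zeta-\gamma(u)|^2$. Hence $x_u=(0,\gamma(u))$, $v(u)=0$, and $Z_u=\{(u,0)\}$.

For $d=(d_1,d_\zeta)$ the linearized constraint is $d_1\ge0$, so $S(L_u)=\{d:d_1=0\}$. The multiplier is minus the Dirac mass at $(u,0)$, and $\mathcal L''_{xx}dd=|d_\zeta|^2$. This proves (a) and (b).

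*The curvature.* Let $\gamma_k$ be the sum of the first $k-1$ terms of $\gamma$. By (19),

$$|\gamma_k''|\le N_{k-1}/3,\qquad|\gamma-\gamma_k|\le1/(3N_k)\le\delta_k\rho_k/3.$$

It follows that $|b(r,\rho_k)-\gamma_k'(r)|\le\delta_k$, and then

$$\begin{aligned}\rho_k|\gamma(u)-\gamma(r)-(u-r)b(r,\rho_k)|&\le\delta_k\big[\tfrac16(u-r)^2+\rho_k|u-r|+\tfrac23\rho_k^2\big]\\&\le\delta_k\big[(u-r)^2+2\rho_k^2\big].\end{aligned}$$

Thus $0<W(\rho_k)\le3\delta_k\rho_k^2$.

On the other hand, $|\gamma'(u)-\gamma_k'(u)|\ge\frac23\,4^{-k}$ for all $u$. Hence $|\gamma'(u)-b(u,\rho_k)|\ge\frac12\,4^{-k}$, while $b(u,\rho_k)\to\gamma'(u)$. Fix $d=(0,d_\zeta)\in S(L_u)$. Whether or not $d_\zeta=\gamma'(u)$, we have

$$\theta_k:=|d_\zeta-b(u,\rho_k)|\ge\tfrac12\,4^{-k}\quad\text{for large }k.$$

Let $\omega_k:=(u,\sigma_k)$, where $\sigma_k$ has length $\rho_k$ and points opposite to $d_\zeta-b(u,\rho_k)$. Then

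$$G(y_u)_{\omega_k}=W(\rho_k),\qquad G'(y_u)_{\omega_k}(d,1)=-\rho_k\theta_k.$$

For $t_k:=2W(\rho_k)/(\rho_k\theta_k)$, which tends to $0$, we obtain

$$\Xi(d,t_k)_{\omega_k}=-\frac{\rho_k^2\theta_k^2}{2W(\rho_k)}\le-\frac1{24}\Big(\frac{100}{16}\Big)^k.$$

So $\tau_d(u,0)=-\infty$ for every $d\in S(L_u)$, which proves (c). □

Finally, the growth of the cost must be required for $t>0$ as well. The mechanism is that of Whitney's function that is not constant on an arc of critical points [21].

PROPOSITION 6.4. *There is a problem on $I=(0,1)$ such that, at every $u$, the solution is unique, (CQ) and (QGC) hold, and (SQG) holds for $t=0$, while*

$$v\equiv0,\qquad v(L_u)\equiv1,\qquad|x_s-x_u|\ge|s-u|^{1/2}.$$

*Proof.* By Assouad's theorem [1] there are $N$, $C$, and a curve $\Gamma:[0,1]\to\mathbb R^N$ with

$$|s-r|\le|\Gamma(s)-\Gamma(r)|^2\le C|s-r|.$$

Let $B=\{|\zeta|\le R\}$ contain the curve in its interior. We minimize $x_1$ over $(x_1,\zeta)$ subject to $R^2-|\zeta|^2\ge0$ and

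$$\begin{aligned}x_1+2|\zeta-\Gamma(r)|^2\pm(u-r)&\ge0\qquad(r\in[0,1]),\\x_1+2|\zeta-\xi|^2-\operatorname{dist}(\xi,\Gamma)^2&\ge0\qquad(\xi\in B).\end{aligned}$$

The index set is the disjoint union of a point, two copies of the curve, and $B$, each with its Euclidean distance.

At $(0,\Gamma(u))$ the displayed constraints are at least $|\Gamma(u)-\Gamma(r)|^2$ and $|\Gamma(u)-\xi|^2$, respectively. So this point is feasible and satisfies (QGC), with three contact points.

For feasible $(x_1,\zeta)$, take $\xi=\zeta$ and let $\Gamma(r)$ be nearest to $\zeta$. We get $|\zeta-\Gamma(r)|^2\le x_1$ and $|u-r|\le3x_1$. Hence

$$|\zeta-\Gamma(u)|^2\le(2+6C)\,x_1.$$

Thus $x_u=(0,\Gamma(u))$ is the unique solution and the cost grows quadratically around it. The linearized constraints are $d_1\pm1\ge0$ and $d_1\ge0$, so $v(L_u)=1$. □

## 7. Conclusion.

By an *$o(t^2)$-optimal path* at $u$ we mean a family $x(t)\in F(u+t)$ with $x(t)\to x_u$ and $f(x(t),u+t)\le v(u+t)+o(t^2)$.

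THEOREM 7.1 (main result). *Let $\Omega$ be a compact metric space, let $f$ and $G$ be of class $C^2$, and assume (H).*

(a) *At all but countably many admissible $u$, the following hold. Condition (CQ) is satisfied, $S(D_u)=\Lambda_u$, and $(L_u)$ has a solution $d$ with $G'(y_u)(d,1)=0$ on the whole contact set. As $t\downarrow0$,*

$$v(u+t)=v(u)+t\,v(L_u)+O(t^2),\qquad\sup_{x\in S(u+t)}|x-x_u|=O(t).$$

*Moreover $v(\bar Q_u)\le v''_+(u)\le v(Q_u)<+\infty$. In particular, $v''_+(u)=v(Q_u)$ if $\Xi(d,t)$ epiconverges for every $d\in S(L_u)$.*

(b) *At almost every admissible $u$, as $t\to0$ from either side,*

$$v(u+t)=v(u)+t\,v(L_u)+\tfrac{t^2}2\,v(Q_u)+o(t^2).$$

*The set $S(Q_u)$ is a singleton $\{d\}$. Every $o(t^2)$-optimal path, and every selection of $S(u+t)$, equals $x_u+td+o(t)$. Some $o(t^2)$-optimal path has the form $x_u+td+\frac{t^2}2z+o(t^2)$. For this $d$, the family $\Xi(d,t)$ epiconverges, its epilimit $\tau_d$ is continuous on $Z_u$, and*

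$$v(Q_u)=\mathcal L''(y_u,\lambda)(d,1)(d,1)+\int_{Z_u}\tau_d\,d\lambda\qquad\text{for every }\lambda\in\Lambda_u.\tag{20}$$

*Proof.* All but countably many admissible parameters lie in some $U_m^*$. So (a) follows from Propositions 3.2 and 4.2.

Almost every admissible $u$ is a good point of one of the sets $E$ of §5. Take $d$ and $z$ from Proposition 5.3. Then $d\in S(L_u)$ by Proposition 3.2. By (13) and Lemma 2.3 there is a feasible path $x_u+td+\frac{t^2}2z+o(t^2)$, so

$$v(u+t)\le f(p(t))+o(t^2).$$

By (2), the solutions of $(P_{u+t})$ converge to $x_u$, and (14) applies to them. Hence $v(u+t)=f(p(t))+o(t^2)$. The assertions about paths and selections follow from this and (14).

By (4) and (13), the pair $(z,d)$ is feasible in $(Q_u)$. Let $(z',d')$ be another feasible pair. Repair its parabola by Lemma 2.3 and insert the resulting path in (14). Letting $t\downarrow0$ gives

$$\Psi_f(z',d')\ge\Psi_f(z,d)+|d'-d|^2/m.$$

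Therefore $v(Q_u)=\Psi_f(z,d)$ and $S(Q_u)=\{d\}$. The expansion of $v$ now follows from (3).

Epiconvergence and continuity follow from (15). So does (20), since for every $\lambda\in\Lambda_u$

$$\Psi_f(z,d)+\int_\Omega\Psi_G(z,d)\,d\lambda=\mathcal L''(y_u,\lambda)(d,1)(d,1).\qquad\square$$

A formula valid almost everywhere does not in general determine a convex function, even when the jumps of its derivative are known. Part (a) excludes this difficulty.

COROLLARY 7.2. *Assume (H), and suppose that all but countably many $u\in I$ are admissible and that $v$ is convex. Then, in the sense of distributions,*

$$v''=v(Q_u)\,\mathrm du+\sum_{u\in I}\big[v'(u+)-v'(u-)\big]\,\delta_u,$$

*where $\delta_u$ is the Dirac mass at $u$.*

*Proof.* By Theorem 7.1(b), the absolutely continuous part of the measure $v''$ has density $v(Q_u)$. Let $\mu$ be its nonatomic singular part. By de la Vallée Poussin's theorem [19, Chapter IV], $\mu([u,u+t])/t\to+\infty$ as $t\downarrow0$ for $\mu$-almost every $u$. At such a point,

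$$[v(u+t)-v(u)-t\,v'(u+)]/t^2\to+\infty.$$

By Theorem 7.1(a), this happens only on a countable set. Since $\mu$ has no atoms, $\mu=0$. □

*Concluding remarks.* By Lemma 2.2, under (H), Theorem 7.1 covers the parameters that satisfy the hypotheses of [3, Theorem 6.1] with (E1)–(E3) deleted, provided a multiplier exists. The contact set may be a Cantor set at every parameter, and the constants in the hypotheses may depend on $u$ in any way. Propositions 6.1 and 6.2 show that "countably many" and "almost every" cannot be improved. Propositions 6.3 and 6.4 show that both parts of the theorem can fail at every parameter if the constraint grows more slowly than quadratically, or if the growth of the cost is required only at $t=0$.

The theorem gives no information at a parameter prescribed in advance. There one still needs the pointwise theories of [3], [4], [5], [16], or tools that do not rely on parabolas, such as those of [6], [7]. We have treated only a scalar parameter, and Lemma 5.1 uses the order of the real line. We also leave open whether, under epiconvergence, the equality $v''_+(u)=v(Q_u)$ in part (a) extends to $v''_-(u)$ outside a countable set.
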